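# Arithmetic Theory of Datasets That Are Exactly Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy guarantees of Li, Wang and Cheng for PrivBayes assume that the empirical distribution of the raw data is exactly a Bayesian network. Since counts are integers, this is a system of Diophantine equations, and we ask how many solutions it has. For a graph of degree $k$ on $d$ Boolean attributes, we show that at most $n^{2^k+2^{\kappa+1}+o(1)}$ datasets with full support and at most $n$ records satisfy the assumption. Here $\kappa<k$ counts shared parents, so the exponent does not depend on $d$. A lower bound matches this exponent within a factor $4/3$ for every graph, and exactly for a class containing all triangle-free graphs and all graphs of degree two. Such datasets also form an error-correcting code. In sufficiently high dimension, post-processing the private marginals of PrivBayes recovers them exactly with high probability.

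## 1 Introduction

PrivBayes (Zhang et al., 2017) generates differentially private synthetic data from noisy low-dimensional marginals arranged along a Bayesian network. Li, Wang and Cheng (2023) bound its total variation (TV) error by $\widetilde O(d^2 4^k/(n\epsilon))$. Their Assumption 4.1 requires the *empirical* distribution of the dataset to factorize. This is quite different from assuming that the records were sampled from a network.

For example, in the network $x_1\to x_3\leftarrow x_2$ the counts of $(x_1,x_2)$ must form an integer matrix of rank one. If these counts are all positive, the sample size cannot be prime. In a larger network, every node creates divisibility conditions that interact with those of its descendants. We therefore ask:

> How many datasets are exactly a Bayesian network on a given graph, and what does their scarcity mean for private release?

A network has up to $d2^k$ free parameters, so one might expect the exponent of $n$ to grow with $d$. For datasets with full support it does not. Up to a factor $n^{o(1)}$, the whole network has no more freedom than a single marginal table.

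**Our contributions.** First, we bound the number of these datasets for every graph (Theorem 4.1) and deduce that a typical network is far from all of them (Corollary 4.2). Second, we give post-processing algorithms that remove the noise of PrivBayes completely (Theorems 4.3 and 4.4). Third, we prove a lower bound on the count that determines its exponent for a large class of graphs (Theorem 5.1 and Corollary 5.2). For instance, every triangle-free graph of degree $k$ has exponent $2^k+2$. We do not determine the exponent for all graphs, and Section 7 identifies a number-theoretic obstacle.

### 1.1 Related Works and Comparisons

Bayesian networks were studied as algebraic varieties by Garcia, Stillman and Sturmfels (2005). Up to scaling, our datasets are the positive rational points of bounded height on these varieties, so the question belongs to the program of Batyrev and Manin (1990). We know of no earlier study of it for Bayesian networks.

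The closest result is the asymptotic formula of Batyrev and Tschinkel (1996) for toric varieties. Decomposable networks are toric (see Duarte and Solus, 2021), and we claim no novelty for their exponent. General networks need not be toric (Nicklasson, 2023). One can enlarge a network to the toric log-linear model generated by its marginals, but this cannot give an exponent below $2^{k+1}$, because that model contains every positive function of some $k+1$ attributes. For triangle-free graphs and large $k$, our count is nearly the square root of this bound. Estimates for arbitrary varieties (Browning, Heath-Brown and Salberger, 2006) give exponents that grow with the dimension.

Post-processing of private marginals was developed by McKenna, Sheldon and Miklau (2019), among others, and Li et al. suggest it as a way to improve their rate. Kifer and Machanavajjhala (2011) observed that exactly known linear statistics can allow a table to be reconstructed from noisy counts. In our setting, factorization supplies the constraints.

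We borrow three standard ideas. Sorting primes by divisibility pattern comes from torsor parametrizations (Salberger, 1998). Counting by entropy follows Chung et al. (1986). Our decoder is the majority rule of Reed (1954).

## 2 Differential Privacy and PrivBayes

We identify a dataset with its table of counts $N:\{0,1\}^d\to\mathbb Z_{\ge0}$, of size $|N|=\sum_xN(x)$. All logarithms are natural.

**Definition 2.1** (Dwork et al., 2006). An algorithm is $\epsilon$-differentially private if replacing one record changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

Fix a public directed graph $G$ on $\{1,\dots,d\}$ with parent sets $\Pi_i\subseteq\{1,\dots,i-1\}$ and degree $k=\max_i|\Pi_i|\ge1$. A *context* is a pair $c=(i,\pi)$ with $\pi\in\{0,1\}^{\Pi_i}$. There are $D=\sum_i2^{|\Pi_i|}$ contexts. For $r\in\{0,1\}$, the *cell* $(c,r)$ is the set $\{x:x_{\Pi_i}=\pi,\ x_i=r\}$, and $N(c,r)$ is the number of records in it.

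**Noise addition and normalization.** PrivBayes releases each $N(c,r)$ with independent $\mathrm{Lap}(2d/\epsilon)$ noise. This is $\epsilon$-differentially private, since the vector of counts has $L^1$ sensitivity at most $2d$. It then sets negative values to zero and normalizes within each context, using the uniform distribution if both values vanish. The product of the resulting conditional distributions is denoted by $\widehat P$.

## 3 Exact Datasets

**Definition 3.1.** A dataset $N$ is *exact* on $G$ if there are conditional distributions $\theta_i$ such that
$$N(x)=|N|\prod_{i=1}^d\theta_i(x_i\mid x_{\Pi_i})\qquad\text{for all }x.$$
It is *positive* if $N(x)\ge1$ for all $x$. We write $\mathcal E_G(n)$ for the set of positive exact datasets of size at most $n$.

Some condition on the support is needed for a dimension-free count. On the chain $x_1\to\dots\to x_d$, every dataset supported on the $d+1$ strings $0^j1^{d-j}$ is exact.

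Call a node *full* if it has $k$ parents, and define
$$\kappa=\max\{|\Pi_i\cap\Pi_j|:\ i\text{ is full},\ j\in\Pi_i\},\qquad \alpha^+=2^k+2^{\kappa+1}.$$
Since $0\le\kappa\le k-1$, we have $2^k+2\le\alpha^+\le2^{k+1}$. In all counting statements $G$ is fixed and $n\to\infty$. Their implied constants and $o(1)$ terms may depend on $G$.

## 4 Scarcity and Recovery of Exact Datasets

### 4.1 Counting

Our main result is the following upper bound.

**Theorem 4.1.** For every graph $G$, we have $|\mathcal E_G(n)|\le n^{\alpha^++o(1)}$.

*Proof.* The argument is outlined in Section 6.1 and completed in Appendix A. ∎

For a network $P$ on $G$, let $\Delta_n(P)$ be the least TV distance from $P$ to the empirical distribution of an exact dataset of size at most $n$, positive or not.

**Corollary 4.2.** For Lebesgue-almost every choice of the $D$ conditional probabilities of $P$,
$$n^{-\alpha^+/D-o(1)}\le\Delta_n(P)\le d/\lfloor n^{1/d}\rfloor .$$

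*Proof.* This is proved in Appendix B. ∎

**Discussion.** If all but the first $k$ nodes are full, then $\alpha^+/D\le2/(d-k)$. The best approximation rate is therefore $n^{-\Theta(1/d)}$ when $d\ge2k$. A sample from $P$ lies within about $n^{-1/2}$ of $P$, so for large $d$ at least $n^{1-2/(d-k)-o(1)}$ of its records must be changed to make it exact. The network removes the curse of dimensionality from the noise, but the curse returns in the cost of satisfying the assumption.

### 4.2 Exact Recovery

When the assumption does hold, it can make the noise removable. In this subsection $|N|=n$ is public, and the results are non-asymptotic.

**Theorem 4.3.** Suppose that
$$2^{d-2k}\ge\frac{128\,d^2}{\epsilon}\log\frac e\delta. \tag{1}$$
There is a post-processing of the PrivBayes counts, running in time polynomial in $n$, that outputs $N$ with probability at least $1-\delta$ for every positive exact dataset $N$.

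Positivity forces $n\ge2^d$. The next result also applies when $n\ll2^d$.

**Theorem 4.4.** Let $N$ be exact with $\max_xN(x)\le R$. Suppose that every nonzero count $N(c,r)$ is at least $32d^2R\,\epsilon^{-1}\log(2D/\delta)$. Then a polynomial-time post-processing of the PrivBayes counts outputs $N$ with probability at least $1-\delta$.

*Proof.* Both theorems are proved in Appendix C. ∎

**Discussion.** For $k=2$, $\epsilon=1$ and $\delta=0.01$, condition (1) holds once $d\ge23$. If (1) fails, then $d$ is bounded in terms of $k$, $\epsilon$ and $\delta$. Combining the two cases with (8) below gives, for $\epsilon\le1$ and constant $\delta$, a TV error of
$$O\!\left(\frac{2^k\,(k+\log(1/\epsilon))^2}{n\epsilon}\right)$$
on positive exact datasets, *in every dimension*. This is consistent with the $d/(n\epsilon)$ lower bound of Li et al., whose hard datasets contain only two distinct records.

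For an example of Theorem 4.4, list all strings on $\log_2n$ attributes and let each later attribute be the XOR of two earlier ones. Then $R=1$ and every nonzero marginal count is at least $n/4$, so $n=\widetilde O(d^2/\epsilon)$ suffices.

Neither theorem contradicts differential privacy, because recovery is not promised on neighboring datasets.

## 5 Lower Bound

For pairwise adjacent nodes $i_1>\dots>i_L$, put $S_l=\Pi_{i_1}\cap\dots\cap\Pi_{i_l}$. Define
$$\alpha^-=1+\max\sum_{l=1}^L2^{|S_l|},$$
where the maximum is over all such sequences.

**Theorem 5.1.** For every graph $G$, we have $|\mathcal E_G(n)|=\Omega(n^{\alpha^-})$.

*Proof.* The construction is given in Appendix D. ∎

**Corollary 5.2.** Every graph satisfies $\alpha^+\le\frac43\alpha^-$. If $\kappa$ is attained by a pair $(i,j)$ whose common parents are pairwise adjacent, then
$$|\mathcal E_G(n)|=n^{2^k+2^{\kappa+1}+o(1)}.$$
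In particular, this holds whenever $\kappa\le1$.

*Proof.* A pair $(i,j)$ attaining $\kappa$ gives $\alpha^-\ge2^k+2^\kappa\ge\frac34\alpha^+$. If its common parents are pairwise adjacent, append them in decreasing order. The sets $S_l$ then have sizes $k,\kappa,\kappa-1,\dots,0$, so $\alpha^-\ge\alpha^+$. Now apply Theorems 4.1 and 5.1. ∎

**Discussion and comparison.** The corollary gives the following exponents, whatever the number of attributes. Triangles and cliques refer to the underlying undirected graph.

| Graph | Exponent of $n$ |
|---|---|
| Degree one | $4$ |
| Degree two, without a triangle | $6$ |
| Degree two, with a triangle | $8$ |
| Degree $k$, without a triangle | $2^k+2$ |
| Degree $k$, with a clique on $k+1$ nodes | $2^{k+1}$ |

The fourth row includes all polytrees and all networks whose edges join consecutive layers.

## 6 Proof Sketch for the Technical Results

### 6.1 Proof Sketch for Theorem 4.1

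We follow each prime through the network. A prime in the numerator of a conditional probability must either survive in many entries of $N$ or cancel against many later denominators. In the first case its size is limited by $N(x)\le n$. In the second case it can be recovered from later numerators, because each denominator is the sum of two numerators. Factors that survive throughout a cell of a full node need separate treatment, so we remove them first.

For $N\in\mathcal E_G(n)$, write the conditional probabilities in context $c$ as $a_{c,r}/s_c$. Here $a_{c,0},a_{c,1}$ are coprime positive integers and $s_c=a_{c,0}+a_{c,1}\le n$. We write $a_i(x)$ for the value at the cell of node $i$ that contains $x$, and similarly for other quantities.

Choose positive divisors $w_{c,r}$ of $a_{c,r}$, equal to $1$ at nodes that are not full, such that $\prod_iw_i(x)$ divides $N(x)$ for every $x$. Among these choices, maximize $\prod_{c,r}w_{c,r}$, breaking ties by a fixed rule. Put $b_{c,r}=a_{c,r}/w_{c,r}$ and $M(x)=N(x)/\prod_iw_i(x)$. Then
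$$M(x)\prod_is_i(x)=|N|\prod_ib_i(x),\qquad s_c=b_{c,0}w_{c,0}+b_{c,1}w_{c,1}. \tag{2}$$

Consider the primes dividing $|N|\prod_{c,r}b_{c,r}$. By (2), these include all prime factors of each $s_c$ and each $M(x)$. The *level* of such a prime $p$ is the last node at which it divides some $b_{c,r}$, or $0$ if there is none. Let $C(p)$ be the set of contexts $c$, at nodes later than this level, with $p\mid s_c$. Put $\omega=2^{\kappa+1-k}\le1$. Below, $x$ is uniform on $\{0,1\}^d$ and $v_p$ is the $p$-adic valuation.

**Lemma 6.1.** If every context in $C(p)$ belongs to a full node, then
$$\alpha^+\,\mathbb E_x\,v_p(M(x))+\omega\,|C(p)|\ge1 .$$

Now draw $N$ uniformly from $\mathcal E_G(n)$, so that its entropy is $H(N)=\log|\mathcal E_G(n)|$. The *type* of a prime records which of the numbers $|N|$, $b_{c,r}$, $s_c$ it divides. The number of types depends only on $G$. A type $\tau$ determines the level and the set $C(p)$, which we denote by $C(\tau)$. Let $z_\tau\le n$ be the product of the primes of type $\tau$, with $z_\tau=1$ if there are none.

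Order the types by decreasing level, breaking ties in a fixed way. Let $K_i$ list the $z_\tau$ of level at least $i$, and let $W_c=(w_{c,0},w_{c,1})$. Define
$$m_\tau=H(z_\tau\mid z_{\tau'}\text{ for all earlier }\tau'),\qquad \mu_c=\sum_{\tau:\,c\in C(\tau)}m_\tau,\qquad y_c=\mathbb E\log(w_{c,0}w_{c,1}).$$
We write $A\lesssim B$ for $A\le B+o(\log n)$.

**Lemma 6.2.** Every context $c$ satisfies
$$\mu_c+H(W_c\mid K_0)\lesssim y_c\qquad\text{and}\qquad H(W_c\mid K_0)\lesssim y_c/2 .$$

Lemma 6.1 bounds $H(K_0)$ by $\alpha^+\,\mathbb E\log M(x)+\omega\sum_c\mu_c$. Lemma 6.2 bounds the second term, together with the remaining entropy, by the sizes of the removed factors. The two contributions add up to $\alpha^+\,\mathbb E\log N(x)$.

### 6.2 Proof Sketch for Theorem 4.3

For a positive exact dataset, $\log N$ is a polynomial of degree at most $k+1$ on the cube. It is therefore a word of a real Reed–Muller code with minimum distance $2^{d-k-1}$. Rounding $n\widehat P$ gets only $O(d^22^k/\epsilon)$ entries wrong, however large $n$ is. Under (1), majority decoding corrects all of them.

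## 7 Discussions and Future Topics

We have bounded the number of positive exact datasets independently of the dimension, found its exponent for a broad class of graphs, and shown how to recover these datasets from private marginals. Our bounds leave a gap when every pair attaining $\kappa$ has two non-adjacent common parents. This first occurs at degree three, where they give $14$ and $16$.

We conjecture that $\alpha^-$ is always the true exponent. A proof would have the following consequence.

**Proposition 7.1.** Suppose that $|\mathcal E_G(n)|\le n^{\alpha^-+o(1)}$ for every $G$. Let
$$\Phi(a)=\sum_{y\in\{0,1\}^m}f_y\prod_{l=1}^ma_{l,y_l}$$
be any multilinear form with positive integer coefficients. Then $\Phi(a)=\Phi(a')$ has at most $X^{3m+o(1)}$ integer solutions in $[X,2X]^{4m}$.

*Proof.* The reduction appears in Appendix E. ∎

This is the expected count for an equation of degree $m$ in only $4m$ variables. The general theorem of Birch (1962) needs exponentially many variables in the degree, and we do not know how to prove this bound.

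## References

- V. Batyrev and Yu. Manin. Sur le nombre des points rationnels de hauteur borné des variétés algébriques. *Math. Ann.*, 1990.
- V. Batyrev and Yu. Tschinkel. Height zeta functions of toric varieties. arXiv:alg-geom/9606003, 1996.
- B. Birch. Forms in many variables. *Proc. Roy. Soc. A*, 1962.
- T. Browning, D. R. Heath-Brown and P. Salberger. Counting rational points on algebraic varieties. *Duke Math. J.*, 2006.
- F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- E. Duarte and L. Solus. A new characterization of discrete decomposable graphical models. arXiv:2105.05907, 2021.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- L. Garcia, M. Stillman and B. Sturmfels. Algebraic geometry of Bayesian networks. *J. Symbolic Comput.*, 2005.
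- D. Kifer and A. Machanavajjhala. No free lunch in data privacy. *SIGMOD*, 2011.
- X. Li, C. Wang and G. Cheng. Statistical theory of differentially private marginal-based data synthesis algorithms. *ICLR*, 2023. arXiv:2301.08844.
- R. McKenna, D. Sheldon and G. Miklau. Graphical-model based estimation and inference for differential privacy. *ICML*, 2019.
- L. Nicklasson. Toric and non-toric Bayesian networks. *SIAM J. Appl. Algebra Geom.*, 2023.
- I. Reed. A class of multiple-error-correcting codes and the decoding scheme. *IRE Trans. Inform. Theory*, 1954.
- P. Salberger. Tamagawa measures on universal torsors and points of bounded height on Fano varieties. *Astérisque* 251, 1998.
- J. Zhang, G. Cormode, C. Procopiuc, D. Srivastava and X. Xiao. PrivBayes: Private data release via Bayesian networks. *ACM Trans. Database Syst.*, 2017.

## Appendix A. Proof of Theorem 4.1

We use three standard facts.

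**(F1)** A nonzero multilinear polynomial of degree at most $r$, over any field, is nonzero on at least a $2^{-r}$ fraction of the cube. Indeed, it stays nonzero after fixing the variables outside a monomial of maximal degree.

**(F2)** Uniformly over positive integers $q\le n$, at most $n^{o(1)}$ positive integers $z\le n$ have all their prime factors dividing $q$. Indeed, for each $\eta>0$ their number is at most
$$n^\eta\prod_{p\mid q}(1-p^{-\eta})^{-1}=O_\eta(n^{2\eta}),$$
because $(1-p^{-\eta})^{-1}\le p^\eta$ for all large $p$.

**(F3)** A random integer $Z\in[1,n]$ satisfies $H(Z)\le\mathbb E\log Z+\log(1+\log n)$. This is Gibbs' inequality against the distribution proportional to $1/z$.

### A.1 Proof of Lemma 6.1

Let $j$ be the level of $p$, and put
$$v(x)=v_p(M(x)),\qquad \sigma(x)=\sum_{i>j}v_p(s_i(x)).$$
Both functions take nonnegative integer values. By (2), $v$ is a multilinear polynomial of degree at most $k+1$ with integer coefficients. In particular, $\mathbb Ev\in2^{-k-1}\mathbb Z$. Each context in $C(p)$ has probability $2^{-k}$, so
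$$\omega|C(p)|\ge2^{\kappa+1}\Pr[\sigma>0]. \tag{3}$$

If $j=0$, then $v+\sigma=v_p(|N|)\ge1$ everywhere. Thus $\mathbb Ev+\Pr[\sigma>0]\ge1$, and the lemma follows from (3).

Suppose that $j\ge1$. Put $\beta(x)=v_p(b_j(x))$, which is not identically zero, and $F=\Pi_j\cup\{j\}$. No later $b_{c,r}$ is divisible by $p$, so (2) shows that $v+\sigma-\beta$ does not depend on $x_j$. Writing $\partial$ for the difference in coordinate $j$, we have
$$\partial v+\partial\sigma=\partial\beta. \tag{4}$$

A *slice* is obtained by fixing the coordinates outside $F$ to some value $\xi$. Only full children $i$ of $j$ contribute to $\partial\sigma$. On a slice, each contribution depends only on $x_{\Pi_i\cap\Pi_j}$. Hence $\partial\sigma$ has degree at most $\kappa$ on every slice.

Call a slice *active* if $\partial\sigma$ is not identically zero on it, and let $\rho$ be the fraction of active slices. By (F1), $\partial\sigma\ne0$ for at least a $2^{-\kappa}$ fraction of the values of $x_{\Pi_j}$ in an active slice. For each of them, $\sigma>0$ for at least one value of $x_j$. Therefore (3) gives
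$$\omega|C(p)|\ge\rho. \tag{5}$$

On an inactive slice, $v-\beta$ does not depend on $x_j$, by (4). Since $b_{c,0}$ and $b_{c,1}$ are coprime, $\beta$ vanishes for one value of $x_j$ in each context. It follows that $v\ge\beta$ on the slice. Consequently,
$$\mathbb Ev\ge(1-\rho)\,\mathbb E\beta. \tag{6}$$
As $\alpha^+\ge2^k$, inequalities (5) and (6) prove the lemma if $\mathbb E\beta\ge2^{-k}$. The lemma is also immediate if $\mathbb Ev\ge2^{-k}$.

In the remaining case, $j$ is full, $\beta$ is the indicator of a single cell $u\in\{0,1\}^F$, and $\mathbb Ev\le2^{-k-1}$. Then $\partial\beta$ has degree $k>\kappa$, so by (4) there is no slice on which $v$ vanishes identically. A slice has $2^{k+1}$ points. Hence, on each slice $\xi$, the function $v$ is the indicator of a single point $\phi(\xi)\in\{0,1\}^F$.

The map $\phi$ is affine over $\mathbb F_2$, as in the classical description of minimum-weight Reed–Muller words. To see this, write
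$$\phi_t(\xi)=\sum_{x_F}x_t\,v(x_F,\xi)\qquad(t\in F).$$
The summand has integer coefficients and degree at most $k+2$. A monomial that omits a variable of $F$ has an even sum. Every other monomial has degree at most one in $\xi$.

If $\phi$ were constantly $u$, then $p$ would divide $M$ throughout the cell $u$. We could then multiply $w_u$ by $p$, contrary to maximality. By (F1), we thus have $\phi(\xi)\ne u$ on at least half of the slices. These slices are active, since $v\ge\beta$ fails on them. So $\rho\ge1/2$, while $\alpha^+\mathbb Ev=\alpha^+2^{-k-1}\ge1/2$. Together with (5), this proves the lemma. ∎

### A.2 Proof of Lemma 6.2

Let $c$ be a context of node $i$. Every prime factor of $b_{c,r}$ has level at least $i$, so $K_i$ determines the set of these factors. Likewise, $K_0$ determines the prime factors of $|N|$ and of all the numbers $b$ and $s$. By (F2),
$$H(b_{c,0},b_{c,1}\mid K_i)\lesssim0,\qquad H(|N|,b,s\mid K_0)\lesssim0. \tag{7}$$

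Let $Z_c$ list the $z_\tau$ with $c\in C(\tau)$. Each of them divides $s_c$. The second identity in (2), together with (7) and (F2), gives $H(Z_c\mid K_i,W_c)\lesssim0$. Hence
$$H(Z_c\mid K_i)+H(W_c\mid K_i,Z_c)=H(Z_c,W_c\mid K_i)\lesssim H(W_c)\lesssim y_c,$$
where the last step uses (F3).

The types in $Z_c$ have level less than $i$, so they come after all types in $K_i$. By the chain rule and the fact that conditioning reduces entropy, $H(Z_c\mid K_i)\ge\mu_c$. Also, $H(W_c\mid K_i,Z_c)\ge H(W_c\mid K_0)$. This proves the first inequality.

Given $b$ and $s$, either coordinate of $W_c$ determines the other, by (2). Thus (7) and (F3) give $H(W_c\mid K_0)\lesssim\mathbb E\log w_{c,r}$ for both values of $r$. Averaging over $r$ proves the second inequality. ∎

### A.3 Proof of Theorem 4.1

Expectations are now over independent $N$ and $x$. Put
$$\ell_\tau=\mathbb E\sum_{p\mid z_\tau}v_p(M(x))\log p,$$
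so that $\sum_\tau\ell_\tau=\mathbb E\log M(x)$. We claim that every type satisfies
$$m_\tau\lesssim\omega|C(\tau)|\,m_\tau+\alpha^+\ell_\tau .$$

Suppose first that $C(\tau)$ contains a context $c$ of a node that is not full. Then $y_c=0$, and Lemma 6.2 gives $m_\tau\le\mu_c\lesssim0$. Otherwise, (F3) and Lemma 6.1, applied to each prime dividing $z_\tau$, give
$$(1-\omega|C(\tau)|)_+\,m_\tau\lesssim(1-\omega|C(\tau)|)_+\,\mathbb E\log z_\tau\le\alpha^+\ell_\tau .$$
The claim holds in both cases. Summing it over the types yields
$$H(K_0)=\sum_\tau m_\tau\lesssim\omega\sum_c\mu_c+\alpha^+\,\mathbb E\log M(x).$$

Next, combine the two inequalities of Lemma 6.2 with weights $\omega$ and $1-\omega$:
$$\omega\mu_c+H(W_c\mid K_0)\lesssim\frac{1+\omega}2\,y_c=\alpha^+2^{-k-1}y_c .$$
A cell of a full node has probability $2^{-k-1}$, and $w=1$ at all other nodes. Therefore $2^{-k-1}\sum_cy_c=\mathbb E\sum_i\log w_i(x)$.

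Finally, $|N|$, $b$ and $w$ determine $N$. Using (7), we conclude that
$$\begin{aligned}
\log|\mathcal E_G(n)|&\lesssim H(K_0)+\sum_cH(W_c\mid K_0)\\
&\lesssim\alpha^+\,\mathbb E\Big[\log M(x)+\sum_i\log w_i(x)\Big]\\
&=\alpha^+\,\mathbb E\log N(x)\le\alpha^+\log n. \qquad∎
\end{aligned}$$

## Appendix B. Proof of Corollary 4.2

Let $q=\lfloor n^{1/d}\rfloor$ and round every conditional probability to a multiple of $1/q$. For the resulting network $P'$, the table $q^dP'$ is an exact dataset. Coupling the nodes in order gives $\mathrm{TV}(P,P')\le d/q$.

For the lower bound, fix $\gamma,\eta>0$ and restrict to parameters in $[\gamma,1-\gamma]^D$, so that $P(x)\ge\gamma^d$. Put $r_n=n^{-\alpha^+/D-\eta}$. For large $n$, an exact dataset within distance $r_n$ of $P$ is positive, and its conditional probabilities are within $O_\gamma(r_n)$ of those of $P$. By Theorem 4.1, the parameters with $\Delta_n(P)\le r_n$ have measure at most
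$$|\mathcal E_G(n)|\cdot O_\gamma(r_n^D)\le n^{-\eta D+o(1)}.$$
This is summable over powers of two. The Borel–Cantelli lemma and the monotonicity of $\Delta_n$ give $\Delta_n(P)\ge r_{2n}$ for all large $n$, almost everywhere. Let $\gamma$ and $\eta$ tend to zero along a sequence. ∎

## Appendix C. Proofs of Theorems 4.3 and 4.4

### C.1 Proof of Theorem 4.3

Let $P=N/n$, and let $S$ be the sum of the absolute values of the $2D$ noise variables. We use the telescoping identity of Li et al.,
$$\widehat P-P=\sum_j\Big(\prod_{i<j}\theta_i\Big)(\widehat\theta_j-\theta_j)\Big(\prod_{i>j}\widehat\theta_i\Big).$$
Summing absolute values over $x$ gives $\|\widehat P-P\|_1\le\sum_cP(c)\|\widehat\theta_c-\theta_c\|_1$.

Let $u$ be the pair of true counts in context $c$, and let $u'$ be the noisy pair after clipping at zero. Then
$$nP(c)\,\|\widehat\theta_c-\theta_c\|_1\le\|u-u'\|_1+\big|\|u\|_1-\|u'\|_1\big|\le2\|u-u'\|_1,$$
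including when $u'=0$. Clipping does not increase the error, so $\|n\widehat P-N\|_1\le2S$.

We have $\mathbb Ee^{\epsilon S/(4d)}=4^D$ and $D\le d2^k$. By Markov's inequality, with probability at least $1-\delta$,
$$\|n\widehat P-N\|_1<\frac{8d}\epsilon\log\frac{4^D}\delta\le\frac{16\,d^22^k}\epsilon\log\frac e\delta. \tag{8}$$
Round each $n\widehat P(x)$ to the nearest positive integer $N'(x)$. Each wrong entry contributes at least $1/2$ to the left side of (8). Under (1), there are therefore fewer than $2^{d-k-2}$ wrong entries.

Now apply Reed's rule to $\log N'$. Suppose a polynomial has degree at most $r\le k+1$, and let $|T|=r$. Its coefficient of $\prod_{t\in T}x_t$ equals its alternating sum over each of the $2^{d-r}$ disjoint subcubes with free coordinates $T$. Fewer than half of these subcubes contain a wrong entry, so a majority vote finds the coefficient. Subtracting all terms of degree $r$ leaves the error positions unchanged. Proceeding through $r=k+1,\dots,0$ recovers $\log N$.

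The procedure can be carried out exactly with products and quotients of rationals. It takes time polynomial in $2^d\le n$ and $\log n$ when (8) holds, and we stop it if it exceeds that time. ∎

### C.2 Proof of Theorem 4.4

Put $h=(2d/\epsilon)\log(2D/\delta)$. With probability at least $1-\delta$, every noise variable has absolute value at most $h$. Set all noisy counts that are at most $h$ to zero, and normalize as in Section 2 to obtain a network $Q$.

Empty cells are then estimated by zero. The other cells have counts of at least $16dRh$, so their relative error is at most $\gamma=1/(16dR)$. If $N(x)>0$, each of the $d$ conditional probabilities at $x$ is correct within a factor $(1+\gamma)/(1-\gamma)\le e^{3\gamma}$. Hence
$$|nQ(x)-N(x)|\le R\,(e^{3/(16R)}-1)<1/2 .$$
If $N(x)=0$, exactness shows that the first prefix of $x$ with probability zero ends in an empty cell of a nonempty context. Thus $Q(x)=0$.

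So $Q$ and $N$ have the same support. List it by depth-first search over prefixes, stopping if more than $n$ strings appear, and round $nQ$. ∎

## Appendix D. Proof of Theorem 5.1

Take a sequence attaining $\alpha^-$ and put $S_0=\{1,\dots,d\}$. Then $S_l\cup\{i_l\}\subseteq S_{l-1}$ and $i_l\notin S_l$.

Choose an integer $m\in[2^{-d-1}n,2^{-d}n]$ and let $g_L\equiv m$. For $l=L,\dots,1$, suppose $g_l$ is a function of $x_{S_l}$. For each value of $x_{S_l}$, choose integers with
$$g_{l-1}(x_{S_l},0)+g_{l-1}(x_{S_l},1)=g_l(x_{S_l}),$$
each at least a third of the total. The last argument is $x_{i_l}$, so $g_{l-1}$ is a function of $x_{S_{l-1}}$. Step $l$ offers $\Omega(n^{2^{|S_l|}})$ choices.

Set $N=g_0=m\prod_lg_{l-1}/g_l$. The $l$-th ratio is a conditional distribution of $x_{i_l}$ given $x_{S_l}$, and $S_l\subseteq\Pi_{i_l}$. Giving every other node a fair coin shows that $N$ is positive and exact, of size $2^{d-L}m\le n$. Every $g_l$ is recovered from $N$ by summation, so the $\Omega(n^{\alpha^-})$ choices give distinct datasets. ∎

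## Appendix E. Proof of Proposition 7.1

Let $G$ have parentless nodes $u_1,u_2,z_1,\dots,z_m$. Add nodes $y_l$ with parents $u_1,u_2,y_1,\dots,y_{l-1}$ for $l\le m$, and then nodes $t_l$ with parents $u_1,u_2,y_l,z_1,\dots,z_m$. The sequence $(t_l,y_l,u_2)$ is optimal, so $\alpha^-=2^{m+3}+6$.

Let $J$ be the number of solutions in the proposition. Choose two solutions $(a^{00},a^{01})$ and $(a^{10},a^{11})$. For every $l$ and every value of $(u,y_l,z)$, split
$$a^u_{l,y_l}=b_l(u,y_l,z,0)+b_l(u,y_l,z,1)$$
into positive integers. Define
$$N(u,z,y,t)=f_y\prod_lb_l(u,y_l,z,t_l).$$

Given $(u,z,y)$, the $t_l$ are independent, and the law of each depends only on its parents. Summing over $t$ leaves $f_y\prod_la^u_{l,y_l}$, which does not depend on $z$. Summing over $y$ then leaves $\Phi(a^u)$, which does not depend on $u_2$. The graph allows any conditional law of $y$ given $u$. Thus $N$ is positive and exact, of size $O(X^m)$.

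There are at least $J^2(X-1)^{m2^{m+3}}$ choices. Each dataset arises from at most $X^{o(1)}$ of them by (F2), since the values of the $b_l$ divide its entries and determine the $a^u$. The hypothesis now gives $J^2\le X^{6m+o(1)}$. ∎
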